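# Stochastic Approximate Gradient Descent without Mixing: Contrastive Divergence Converges for Every Chain Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient methods for maximum likelihood in which an intractable expectation is replaced by a short Markov chain. Existing general guarantees require the chain to mix. We prove that for exponential families no mixing is needed when the chain is started at a data point, as in contrastive divergence. In a well-specified model the iterates converge almost surely to the true parameter, from every initial value and for every fixed chain length, under mild moment and nondegeneracy conditions. The proof rests on an identity showing that the update, which need not be the gradient of any function, satisfies the convexity inequality for Hinton's contrastive divergence objective. We also obtain an oracle inequality under misspecification, the parametric rate, and a central limit theorem whose covariance approaches the Cramér–Rao bound. For bounded-degree Ising models at any temperature, one Gibbs sweep per observation attains the order of risk of maximum likelihood. For the underdamped Langevin algorithm we obtain polynomial complexity without log-concavity or isoperimetry.

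## 1 Introduction

Stochastic gradient descent (SGD) needs a cheap estimate of the gradient, and in many likelihood problems none is available. The basic example is the exponential family
$$\pi_\theta(dx)\propto \exp\langle\theta,S(x)\rangle\,\pi_{\rm ref}(dx),\qquad \theta\in\Theta\subset\mathbb R^p,$$
which includes Markov random fields and energy-based models with fixed features. The gradient of the log-likelihood at an observation $X$ is $S(X)-\mathbb E_{\pi_\theta}S$, and the expectation must be approximated by a Markov chain.

The stochastic approximate gradient descent (SAGD) of Qiu and Wang (2020) estimates intractable expectations by averaging along a Langevin trajectory. It controls the bias by letting the trajectory grow with the iteration count. Any argument of this kind depends on how fast the chain mixes, and for multimodal targets that can take exponential time. To reduce the cost, Qiu and Wang suggest informed starting points and persistent chains, but do not analyze them.

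In the problem above, the natural informed starting point is the observation itself. This gives contrastive divergence (CD; Hinton 2002), whose convergence has long been in question. Its update omits a term from the gradient of the objective it was designed to minimize, and in general it is not a gradient at all (Sutskever and Tieleman 2010). The strongest general results we know treat it as a perturbation of the likelihood gradient, so they again need a chain that is long relative to a mixing parameter (Jiang et al. 2018; Glaser, Huang and Gretton 2024).

In this article we remove that requirement. The update need not be close to the likelihood gradient, because it makes progress toward the true parameter for a different reason: a Markov kernel cannot increase relative entropy. The main contributions are as follows.

- We prove global almost sure convergence in well-specified exponential families for every fixed chain length. The sampler need not be reversible or even irreducible (Theorem 4).
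- For an arbitrary data law, the algorithm drives Hinton's objective below the approximation error of the model, up to a term of order $n^{-1/2}$ (Theorem 3).
- We prove the parametric rate and asymptotic normality. The Fisher information lost is at most the stationary Monte Carlo variance at the true parameter (Theorems 5 and 6).
- We give explicit bounds, free of mixing times, for Ising models and the underdamped Langevin algorithm. We also show that persistent chains can diverge where chains started at the data converge.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\mathcal P_\Theta$ for the projection onto $\Theta$. The set $\Theta$ is closed and convex, and $\pi_\theta$ is normalizable on it. The family is minimal: $\langle v,S\rangle$ is not almost everywhere constant for any $v\ne0$. For a kernel $Q$, the law of one step from $q$ is $qQ$, and $QS(x)=\int S(y)Q(x,dy)$. All kernels are measurable in $\theta$.

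## 2 Related Work

Stochastic approximation of the likelihood gradient by Markov chains goes back at least to Younes (1988), and was popularized as persistent CD by Tieleman (2008). Langevin versions are studied by Qiu and Wang (2020), De Bortoli et al. (2021), and Valsecchi Oliva and Akyildiz (2024). Couplings can remove the bias (Qiu, Zhang and Wang 2020; Chada et al. 2023). All these guarantees depend on the ergodic behavior of the sampler.

For CD, MacKay (2001) and Carreira-Perpiñán and Hinton (2005) show that fixed points can differ from the maximum likelihood estimator (MLE). Yuille (2004) gives a sufficient condition for convergence, which is essentially inequality (4) below. Jiang et al. (2018) prove consistency for sufficiently long chains on a compact parameter set. Glaser, Huang and Gretton (2024) obtain the parametric rate when the chain length exceeds a threshold set by a uniform contraction constant. With chains that grow with the sample size, they come within a constant factor of the Cramér–Rao bound. We show that Yuille's condition needs no such threshold.

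Two special cases were already understood. One random-scan Gibbs update gives pseudolikelihood, and one infinitesimal Langevin step gives score matching (Hyvärinen 2006, 2007). These estimators avoid sampling, but can be much less efficient than the MLE (Koehler, Heckett and Risteski 2023). Our results cover the whole range between them and maximum likelihood.

Several ideas used here have precedents. Baddeley (2000) uses invariant kernels to build unbiased estimating equations. For reversible kernels, Yair and Michaeli (2021), building on Ceylan and Gutmann (2018), interpret the CD update as a gradient step for a classifier of the direction of time. This is the closest precursor of our Theorem 2, and the sign of the drift in the reversible, well-specified case can also be deduced from it. Koehler, Lee and Vuong (2025) use initialization at the data and higher-order spectral gaps for sampling. We use the same type of gap in Corollary 1.

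## 3 Markov Chains Started at the Data

For each $\theta$, a sampler takes a point $\xi_0$ and produces a random sequence $\xi_1,\xi_2,\ldots$.

**Assumption 1.** If $\xi_0\sim\pi_\theta$, then $(\xi_k)_{k\ge0}$ is stationary.

This covers Gibbs sampling, Metropolis–Hastings and Hamiltonian Monte Carlo. It also covers the positions of the underdamped Langevin diffusion started with a fresh Gaussian momentum. Discretization is treated in Section 5.2.

Fix $K\ge1$ and weights $w_1,\ldots,w_K\ge0$ with sum one. Let $q$ be the data law, draw $\xi_0\sim q$, and define
$$G(\theta)=S(\xi_0)-\sum_{k=1}^Kw_kS(\xi_k),\qquad g(\theta)=\mathbb E\,G(\theta).$$
The *endpoint* choice $w_K=1$ is Hinton's CD-$K$. The *trajectory average* $w_k=1/K$ is the type of estimator used in SAGD.

Let $Q_\theta(x,\cdot)=\sum_kw_k\mathbb P(\xi_k\in\cdot\mid\xi_0=x)$. This kernel preserves $\pi_\theta$, so by data processing Hinton's objective
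$$\mathrm{CD}(\theta)=\mathrm{KL}(q\|\pi_\theta)-\mathrm{KL}(qQ_\theta\|\pi_\theta)$$
is nonnegative. Fix any reference parameter $\theta^*\in\Theta$ with $\varepsilon_*:=\mathrm{KL}(q\|\pi_{\theta^*})<\infty$. The model is *well specified* if $q=\pi_{\theta^*}$.

**Assumption 2.** For all $\theta\in\Theta$, the vectors $S(\xi_0),\ldots,S(\xi_K)$ are integrable and $\mathbb E\|G(\theta)\|^2\le\sigma^2$.

If $\|S\|\le B$, this holds with $\sigma=2B$ for every $K$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\theta\in\Theta$,*
$$\langle g(\theta),\theta^*-\theta\rangle=\mathrm{CD}(\theta)+\mathrm{KL}(qQ_\theta\|\pi_{\theta^*})-\varepsilon_*.\tag{1}$$

In a well-specified model, (1) gives
$$\mathrm{CD}(\theta)-\mathrm{CD}(\theta^*)\le\langle -g(\theta),\theta-\theta^*\rangle.$$
This would hold if CD were convex with gradient $-g$. Neither property is true in general, but the standard analysis of SGD uses only the inequality.

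Next we show that the drift is strictly positive and does not deteriorate for long chains. Put
$$u_k=\langle\theta^*-\theta,S(\xi_0)-S(\xi_k)\rangle,\qquad H_k(\theta)=\mathbb E_*\big(1-e^{-u_k/2}\big)^2,$$
where $\mathbb E_*$ means that $\xi_0\sim\pi_{\theta^*}$ and the sampler runs with parameter $\theta$.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\langle g(\theta),\theta^*-\theta\rangle\ge\sum_{k=1}^Kw_kH_k(\theta)-2\varepsilon_*.\tag{2}$$
*Moreover, for every integer $1\le j\le(K+1)/2$,*
$$\frac1K\sum_{k=1}^KH_k(\theta)\ge\frac18H_j(\theta).\tag{3}$$

The quantity $H_1$ measures how much a single step moves the statistic $\langle\theta^*-\theta,S\rangle$. It can be bounded below even when the chain never leaves the mode in which it starts.

## 4 Stochastic Approximate Gradient Descent without Mixing

> **Algorithm 1** (chains started at the data)
>
> **Input:** $\theta_1\in\Theta$, step sizes $\{\alpha_t\}$, weights $w_1,\ldots,w_K$.
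>
> For $t=1,2,\ldots,n$:
> 1. Draw a new observation $X_t\sim q$ and set $\xi_0=X_t$.
> 2. Run the sampler for $K$ steps with parameter $\theta_t$.
> 3. Set $G_t=S(\xi_0)-\sum_kw_kS(\xi_k)$ and $\theta_{t+1}=\mathcal P_\Theta(\theta_t+\alpha_tG_t)$.
>
> **Output:** $\theta_{n+1}$ or $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$.

The first guarantee does not assume that the model is correct.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\|\theta_1-\theta^*\|\le R$, and $\alpha_t=R/(\sigma\sqrt n)$. Then*
$$\frac1n\sum_{t=1}^n\mathbb E\big[\mathrm{CD}(\theta_t)+\mathrm{KL}(qQ_{\theta_t}\|\pi_{\theta^*})\big]\le\mathrm{KL}(q\|\pi_{\theta^*})+\frac{R\sigma}{\sqrt n}.$$

With exact independent sampling, $\mathrm{CD}(\theta)=\mathrm{KL}(q\|\pi_\theta)$, and we recover the usual bound for SGD. The proof also applies to any other online update rule, such as AdaGrad or mirror descent, with its expected average regret as the last term.

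To recover the parameter, the sampler must be able to change every sufficient statistic.

**Assumption 3.** There is an index $k$ with $w_k>0$ for which the following holds when $\xi_0\sim\pi_{\theta^*}$. The law of $S(\xi_0)-S(\xi_k)$ is weakly continuous in $\theta\in\Theta$, and for no $\theta$ is it concentrated on a hyperplane through the origin.

Some such condition is necessary. If the sampler always conserves $\langle v,S\rangle$, the unprojected algorithm never changes $\langle v,\theta_t\rangle$. We now state the main result.

**Theorem 4.** *Suppose Assumptions 1–3 hold.*

*(a) Let $q=\pi_{\theta^*}$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then $\theta_t\to\theta^*$ almost surely from every $\theta_1\in\Theta$.*

*(b) If $\Theta$ is compact, there is $\mu>0$ such that*
$$\langle g(\theta),\theta^*-\theta\rangle\ge\mu\|\theta-\theta^*\|^2-2\varepsilon_*\qquad\text{for all }\theta\in\Theta.\tag{4}$$
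*For the trajectory average, if Assumption 3 holds with $k=1$, one value of $\mu$ works for all $K$.*

For example, take a family of positive distributions on a finite product space, with the random-scan Gibbs sampler. A nonconstant function takes different values at some two configurations that differ in one coordinate. The sampler moves between them in exactly $k$ steps with positive probability, for any $k\ge1$. Hence CD-$K$ converges for every $K\ge1$, with $\Theta=\mathbb R^p$ and no projection.

Inequality (4) yields a rate, and it tolerates errors in the implementation.

**Theorem 5.** *Suppose (4) holds. Run the update of Algorithm 1 with any vectors $G_t$ that satisfy $\|\mathbb E_tG_t-g(\theta_t)\|\le b$ and $\mathbb E_t\|G_t\|^2\le\sigma^2$, where $\mathbb E_t$ conditions on the past. With $\alpha_t=2/\{\mu(t+1)\}$,*
$$\mathbb E\|\theta_{n+1}-\theta^*\|^2\le\frac{4\sigma^2}{\mu^2n}+\frac{b^2}{\mu^2}+\frac{4\varepsilon_*}{\mu}.$$

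Here $b$ is the error relative to the ideal $K$-step chain. It does not measure any distance from equilibrium.

Theorem 5 also covers repeated sampling from a fixed data set of $M$ independent draws from $q=\pi_{\theta^*}$. Condition on the data, let $q_M$ be their empirical law, and take $b=\sup_\theta\|\int(S-Q_\theta S)\,d(q_M-q)\|$. Suppose $S$ is bounded, $\Theta$ is compact, and $Q_\theta S(x)$ is Lipschitz in $\theta$ uniformly in $x$. Such a class of functions is Donsker (van der Vaart 1998, Example 19.7), so $b^2=O_P(1/M)$.

Finally we compare the algorithm with the MLE. Let $F=\mathrm{Cov}_{\pi_{\theta^*}}(S)$ be the Fisher information. Let $Z_K=\sum_kw_kS(\xi_k)$, computed from the stationary chain at $\theta^*$.

**Theorem 6.** *Let $q=\pi_{\theta^*}$ with $\theta^*$ interior to $\Theta$, and suppose Assumptions 1 and 2 and inequality (4) hold. Assume also that*

- *$\sup_\theta\mathbb E\|G(\theta)\|^3<\infty$, and $\mathbb E[G(\theta)G(\theta)^{\mathrm T}]$ is continuous at $\theta^*$;*
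- *$\|Q_\theta S-Q_{\theta^*}S\|_{L^2(q)}=O(\|\theta-\theta^*\|)$ as $\theta\to\theta^*$.*

*Take $\alpha_t=\alpha_0t^{-2/3}$ with any $\alpha_0>0$. Then $\sqrt n(\bar\theta_n-\theta^*)$ converges in law to $N(0,\mathcal I_K^{-1})$, where*
$$\mathcal I_K\succeq F-\mathrm{Cov}(Z_K)\qquad\text{and}\qquad\mathcal I_K\succeq\frac\mu2I_p.$$

The two extra conditions hold on a finite state space whenever the transition probabilities are locally Lipschitz in $\theta$.

For the trajectory average, ergodicity at the single parameter $\theta^*$ gives $\mathrm{Cov}(Z_K)\to0$ by the mean ergodic theorem. Any efficiency below 100% is therefore reached with a chain length that does not depend on $n$. Modes too slow to be explored cost only an additive term each.

**Corollary 1.** *In Theorem 6 use the trajectory average. Suppose the sampler at $\theta^*$ is a reversible Markov chain. On mean-zero functions, suppose its spectrum in $(1-\eta,1]$ consists of at most $m$ eigenvalues counted with multiplicity, where $0<\eta\le1$. If $K>2/\eta$, then*
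$$\operatorname{tr}\mathcal I_K^{-1}\le\frac{\operatorname{tr}F^{-1}}{1-2/(K\eta)}+\frac{2m}{\mu}.$$

## 5 Applications: Gibbs Sampling and the Langevin Algorithm

### 5.1 Ising Models at Every Temperature

Consider a graph with $N$ vertices and maximum degree $d\ge1$. For $x\in\{-1,1\}^N$, let $S(x)$ list the spins $x_i$ and the edge products $x_ix_j$. Suppose that $|\theta_i|+\sum_j|\theta_{ij}|\le\omega$ for all $i$ and all $\theta\in\Theta$. One step of the sampler resamples a uniformly chosen spin.

**Theorem 7.** *Let $q=\pi_{\theta^*}$ and $K\ge N$, and use the endpoint or the trajectory average. Then (4) holds with $\mu=e^{-4\omega}/\{16(d+1)^3\}$. With the steps of Theorem 5,*
$$\mathbb E\|\theta_{n+1}-\theta^*\|^2\le 2^{12}(d+1)^6e^{8\omega}\,\frac pn .$$

The diagonal entries of $F$ are at most one, so $\operatorname{tr}F^{-1}\ge p$. For fixed $d$ and $\omega$, one sweep per observation thus attains the order of risk of the MLE, uniformly in $N$. In Corollary 1, any $m=o(p)$ slow modes have a vanishing relative cost.

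This class contains models with exponential mixing times. Moreover, for $d\ge3$ and large $\omega$, the partition function has no fully polynomial randomized approximation scheme unless NP = RP (Sly and Sun 2014). Its logarithm is a line integral of $\mathbb E_{\pi_\theta}S$, so the likelihood gradient cannot be approximated to inverse polynomial accuracy throughout the class either.

### 5.2 The Underdamped Langevin Algorithm

Let $\pi_\theta\propto e^{-V_\theta}$ on $\mathbb R^r$, where $V_\theta=V_0-\langle\theta,S\rangle$ and $V_0,S$ are $C^2$. Let $q=\pi_{\theta^*}$. Assume that $\Theta$ has diameter at most $R$ and that $\|\nabla^2V_\theta\|\le\nu$ for $\theta\in\Theta$. For every unit vector $e$, assume that
$$|\langle e,S\rangle|,\ \|\nabla\langle e,S\rangle\|,\ \|\nabla^2\langle e,S\rangle\|\le B,\qquad\mathbb E_q\|\nabla\langle e,S\rangle\|^2\ge\lambda>0.$$
Minimality guarantees that such a $\lambda$ exists.

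We use the unadjusted scheme of Cheng et al. (2018), with friction $\gamma>0$ and step $\delta$:
$$d\xi(t)=\rho(t)\,dt,\qquad d\rho(t)=-\gamma\rho(t)\,dt-\nabla V_\theta\big(\xi(\delta\lfloor t/\delta\rfloor)\big)dt+\sqrt{2\gamma}\,dW(t).$$
Each step is an explicit Gaussian draw that needs one gradient. Start at the observation with an independent $\rho(0)\sim N(0,I_r)$, set $\xi_k=\xi(k\delta)$, and use the trajectory average.

**Theorem 8.** *Let $\tau=K\delta$, and put*
$$\Lambda=r+1+2BR+\sqrt{\nu r}+\gamma,\qquad s_1=\min\Big\{\frac{\sqrt\lambda}{B\Lambda},\frac\tau2\Big\},\qquad\mu=\frac{\lambda s_1^2}{512}.$$
*If $\delta\le s_1$, then with the steps of Theorem 5,*
$$\mathbb E\|\theta_{n+1}-\theta^*\|^2\le\frac{B^2}{\mu^2}\Big\{\frac{16}n+\frac{\nu^2\tau(r+4BR)}{\gamma}\,\delta^2\Big\}.$$

The simulated time $\tau$ is arbitrary and stays fixed as the accuracy improves. Every constant is polynomial, and no dissipativity or functional inequality is used.

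### 5.3 Latent Variables and Neural Energies

Let $\pi_\theta\propto e^{f_\theta}\pi_{\rm ref}$ with $\|\nabla_\theta^2f_\theta(x)\|\le\beta$. Replace $S$ by $\nabla_\theta f_\theta$ in $G$ and in Assumption 2. Define $H_k$ using $u_k=\ell(\xi_0)-\ell(\xi_k)$, where $\ell=f_{\theta^*}-f_\theta$.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, and let $v=\theta^*-\theta$. Then*
$$\langle g(\theta),v\rangle\ge\mathrm{CD}(\theta)-\big(\sqrt{\varepsilon_*}+\beta\|v\|^2/\sqrt8\big)^2.$$
*If $q=\pi_{\theta^*}$, then also $\langle g(\theta),v\rangle\ge\frac12\sum_kw_kH_k(\theta)-\frac14\beta^2\|v\|^4$.*

If $\Theta$ has diameter $R$, the proof of Theorem 3 now bounds the average of $\mathbb E\,\mathrm{CD}(\theta_t)$ by
$$\big(\sqrt{\varepsilon_*}+\beta R^2/\sqrt8\big)^2+R\sigma/\sqrt n.$$
For a softplus network $f_\theta(x)=J^{-1/2}\sum_{j\le J}\pm\log(1+e^{\langle\theta_j,x\rangle})$ on the unit ball, one can take $\sigma=2$ and $\beta=1/(4\sqrt J)$.

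For a restricted Boltzmann machine, $f_\theta(x)=\log\sum_ze^{\langle\theta,S(x,z)\rangle}$ and $\beta\le\sup\|S\|^2$. If $\sum_kw_kH_k\ge\mu\|v\|^2$, the second inequality gives (4) with $\mu/4$ within distance $\sqrt\mu/\beta$ of the truth. This guarantee is local, but it involves no mixing time.

### 5.4 Persistent Chains

Restarting at the data matters. Take two triangles joined by one edge, with the single statistic $S(x)=\sum_{ij\text{ edge}}x_ix_j$ and $\Theta=\mathbb R$. Since $\max S=7$, we can choose $q=\pi_{\theta^*}$ with $\mathbb E_qS>5$. Let $\alpha_t=\alpha_0t^{-c}$ with $1/2<c<1$.

**Proposition 1.** *In this model Algorithm 1 with the Gibbs sampler converges almost surely for every $K$. Suppose instead that the model expectation is estimated by one persistent Gibbs chain, started independently from a law of full support and run for $K_t$ steps at iteration $t$. If $K_t$ grows at most polynomially, then $\theta_t\to\infty$ with positive probability, for every $\theta_1$.*

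## 6 Conclusion

For well-specified exponential families, a chain started at the data does not have to mix in order to learn the parameter. Invariance gives the direction of the drift, local movement gives the rate, and longer chains raise the efficiency toward that of the MLE.

Two questions remain open here. First, parameter recovery with latent variables is only local, and it assumes that the latent variables can be summed out. Short posterior chains started from a VAE encoder are not covered. Second, under misspecification we bound the error of the iterates but do not prove that they converge to a point.

## Appendix

### A.1 Technical Lemmas

We use data processing, the chain rule and convexity for KL, and Pinsker's inequality. We also use the variational inequality
$$\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\phi.\tag{5}$$
Write $\Delta_t=\theta_t-\theta^*$ and $a_t=\mathbb E\|\Delta_t\|^2$.

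**Lemma 1.** *If $\mathbb E_t\|G_t\|^2\le\sigma^2$, then*
$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\alpha_t\langle\mathbb E_tG_t,\theta^*-\theta_t\rangle+\alpha_t^2\sigma^2.$$

**Lemma 2.** *Let $k$ be as in Assumption 3. For each compact $\Theta_0\subset\Theta$ there is $\mu_0>0$ with $H_k(\theta)\ge\mu_0\|\theta-\theta^*\|^2$ on $\Theta_0$.*

### A.2 Proofs of Lemmas 1 and 2

The projection is nonexpansive and fixes $\theta^*$. Expanding $\|\Delta_t+\alpha_tG_t\|^2$ gives Lemma 1.

For Lemma 2, set $\chi(s,y)=(1-e^{-sy/2})^2/s^2$ for $s>0$, and $\chi(0,y)=y^2/4$. This function is continuous and nonnegative, and it vanishes only when $y=0$. Let $R_0=\max_{\Theta_0}\|\theta-\theta^*\|$ and consider
$$\Phi(\theta,s,e)=\mathbb E_*\,\chi\big(s,\langle e,S(\xi_0)-S(\xi_k)\rangle\big)$$
on the compact set $\Theta_0\times[0,R_0]\times\{\|e\|=1\}$.

By Assumption 3, $\Phi$ is positive. By the portmanteau theorem it is lower semicontinuous, so it has a positive minimum $\mu_0$. If $\theta^*-\theta=se$, then $H_k(\theta)=s^2\Phi(\theta,s,e)\ge\mu_0s^2$. ∎

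### A.3 Proof of Theorem 1

Let $q'=qQ_\theta$ and $h=d\pi_{\theta^*}/d\pi_\theta$. Then $\log h=\langle\theta^*-\theta,S\rangle+\text{const}$, which is integrable under $q$ and $q'$. Hence
$$\mathrm{KL}(q\|\pi_\theta)=\varepsilon_*+\mathbb E_q\log h,\qquad\mathrm{KL}(q'\|\pi_\theta)=\mathrm{KL}(q'\|\pi_{\theta^*})+\mathbb E_{q'}\log h.$$
The first quantity is finite, and so is the second by data processing. Subtract them and use
$$\mathbb E_q\log h-\mathbb E_{q'}\log h=\langle\theta^*-\theta,\mathbb E_qS-\mathbb E_{q'}S\rangle=\langle g(\theta),\theta^*-\theta\rangle.\qquad∎$$

### A.4 Proof of Theorem 2

Let $\mathbb E_\theta$ refer to the stationary chain with $\xi_0\sim\pi_\theta$. Then $\mathbb E_*[\,\cdot\,]=\mathbb E_\theta[h(\xi_0)\,\cdot\,]$ and $e^{-u_k}=h(\xi_k)/h(\xi_0)$. Therefore $\mathbb E_*e^{-u_k}=\mathbb E_\theta h(\xi_k)=1$, and
$$H_k=2-2\,\mathbb E_*e^{-u_k/2}=\mathbb E_\theta\Big(\sqrt{h(\xi_k)}-\sqrt{h(\xi_0)}\Big)^2.\tag{6}$$

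The path laws started from $q$ and from $\pi_{\theta^*}$ have relative entropy $\varepsilon_*$. Applying (5) with $\phi=-u_k/2$ gives
$$-\tfrac12\mathbb Eu_k\le\varepsilon_*+\log(1-H_k/2)\le\varepsilon_*-H_k/2.$$
Since $\langle g(\theta),\theta^*-\theta\rangle=\sum_kw_k\mathbb Eu_k$, this proves (2).

By (6), stationarity and the triangle inequality in $L^2$, we have $\sqrt{H_j}\le\sqrt{H_k}+\sqrt{H_{k+j}}$, with $H_0=0$. Squaring and summing over $k=0,\ldots,K-j$ gives
$$(K-j+1)H_j\le4\sum_{k=1}^KH_k.$$
As $K-j+1\ge K/2$, inequality (3) follows. ∎

### A.5 Proof of Theorem 3

Summing Lemma 1 with the constant step $\alpha$ gives
$$\sum_{t=1}^n\mathbb E\langle g(\theta_t),\theta^*-\theta_t\rangle\le\frac{R^2}{2\alpha}+\frac{n\alpha\sigma^2}2=R\sigma\sqrt n.$$
Substitute (1) and divide by $n$. ∎

### A.6 Proof of Theorem 4

Part (b) follows from (2) and Lemma 2, with $\mu=w_k\mu_0$. For the trajectory average, (3) with $j=1$ gives $\mu=\mu_0/8$ for all $K$.

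For part (a), Lemma 1 and (2) show that
$$\|\Delta_t\|^2+2w_k\sum_{s<t}\alpha_sH_k(\theta_s)+\sigma^2\sum_{s\ge t}\alpha_s^2$$
is a nonnegative supermartingale. Almost surely, therefore, $\sum_t\alpha_tH_k(\theta_t)<\infty$ and $\|\Delta_t\|$ has a finite limit.

On such a path the iterates lie in a compact subset of $\Theta$. Lemma 2 then gives $\sum_t\alpha_t\|\Delta_t\|^2<\infty$. Since $\sum_t\alpha_t=\infty$, the limit is zero. ∎

### A.7 Proof of Theorem 5

Let $c=b^2/\mu^2+4\varepsilon_*/\mu$. Lemma 1, inequality (4) and the bound $2b\|\Delta_t\|\le\mu\|\Delta_t\|^2+b^2/\mu$ give
$$a_{t+1}\le(1-\mu\alpha_t)a_t+\mu\alpha_tc+\alpha_t^2\sigma^2.$$
Multiplying by $t(t+1)$ yields
$$t(t+1)a_{t+1}\le(t-1)t\,a_t+2tc+4\sigma^2/\mu^2.$$
Sum over $t\le n$ and divide by $n(n+1)$. ∎

### A.8 Proof of Theorem 6

Let $\tilde S=S-\mathbb E_qS$ and $G=G(\theta^*)$. Define
$$A=\mathbb E[G\,\tilde S(\xi_0)^{\mathrm T}],\qquad\Sigma=\mathbb E[GG^{\mathrm T}].$$

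*Linearization.* Let $\Delta=\theta-\theta^*$ be small. Invariance gives $\mathbb E_{\pi_\theta}(S-Q_\theta S)=0$, so
$$g(\theta)=\mathbb E_q\big[(S-Q_\theta S)(1-d\pi_\theta/dq)\big].$$
Since $\theta^*$ is interior, $S$ has exponential moments under $q$. Thus $d\pi_\theta/dq=1+\langle\Delta,\tilde S\rangle+O(\|\Delta\|^2)$ in $L^2(q)$. With the assumption on $Q_\theta S$, Cauchy–Schwarz gives
$$\|g(\theta)+A\Delta\|\le C\|\Delta\|^2.\tag{7}$$
Because $\|g\|\le\sigma$, this extends to all of $\Theta$ after enlarging $C$.

By (4) and (7), $A+A^{\mathrm T}\succeq2\mu I_p$, so $A$ is invertible. So is $\Sigma$, because $v^{\mathrm T}G=0$ almost surely implies $v^{\mathrm T}A=0$.

*Mean square bound.* Put $\zeta_t=2\mu\alpha_t$ and $c=\sigma^2/(4\mu^2)$. Lemma 1 gives $a_{t+1}\le(1-\zeta_t)a_t+c\zeta_t^2$. For large $t$ we have $\zeta_t\le1$ and $\zeta_t(1-\zeta_t/2)\le\zeta_{t+1}$. A bound $a_t\le C'\zeta_t$ with $C'\ge2c$ then passes from $t$ to $t+1$. Hence $a_t=O(t^{-2/3})$.

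*Averaging.* We follow Polyak and Juditsky (1992). Write
$$\frac{\Delta_{t+1}-\Delta_t}{\alpha_t}=-A\Delta_t+M_t+R_t,\qquad M_t=G_t-g(\theta_t),$$
where $R_t$ contains the error in (7) and the effect of the projection.

Let $\Theta$ contain the ball of radius $2r_0$ about $\theta^*$. The projection contributes at most $\|G_t\|$ to $\|R_t\|$, and only if $\|\Delta_t\|>r_0$ or $\alpha_t\|G_t\|>r_0$. Therefore
$$\mathbb E\|R_t\|\le Ca_t+\sigma a_t/r_0^2+\alpha_t\sigma^2/r_0=O(t^{-2/3}).$$
Summation by parts gives
$$\mathbb E\Big\|\sum_{t=1}^n\frac{\Delta_{t+1}-\Delta_t}{\alpha_t}\Big\|\le\frac{\sqrt{a_{n+1}}}{\alpha_n}+\frac{\sqrt{a_1}}{\alpha_1}+\sum_{t=2}^n\sqrt{a_t}\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)=O(n^{1/3}).$$
Thus $\sqrt n\,A(\bar\theta_n-\theta^*)=n^{-1/2}\sum_tM_t+O(n^{-1/6})$ in $L^1$.

The martingale differences $M_t$ have bounded third moments. Their conditional covariances are bounded and tend to $\Sigma$ in probability. The martingale central limit theorem gives the asserted limit, with $\mathcal I_K=A^{\mathrm T}\Sigma^{-1}A$.

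*Information.* Expanding $(A-s\Sigma)^{\mathrm T}\Sigma^{-1}(A-s\Sigma)\succeq0$ gives, for every real $s$,
$$\mathcal I_K\succeq s(A+A^{\mathrm T})-s^2\Sigma.\tag{8}$$
Since $\tilde S(\xi_0)-G=Z_K-\mathbb EZ_K$, we have $\mathrm{Cov}(Z_K)=F-A-A^{\mathrm T}+\Sigma$. Taking $s=1$ proves the first bound.

By Jensen's inequality and stationarity,
$$\Sigma\preceq\sum_kw_k\,\mathbb E\big[(S(\xi_0)-S(\xi_k))(S(\xi_0)-S(\xi_k))^{\mathrm T}\big]=A+A^{\mathrm T}.$$
Taking $s=1/2$ in (8) gives $\mathcal I_K\succeq(A+A^{\mathrm T})/4\succeq\mu I_p/2$. ∎

### A.9 Proof of Corollary 1

The vectors $v$ for which $\langle v,\tilde S\rangle$ is orthogonal to the slow eigenfunctions form a subspace of codimension at most $m$.

For $z\in[-1,1-\eta]$ we have
$$K^{-2}\sum_{j,k=1}^Kz^{|j-k|}\le\epsilon:=\frac2{K\eta}.$$
For $z\ge0$ this follows from a geometric series. For $z<0$ an alternating series bounds the left side by $1/K$.

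On the subspace above, the spectral theorem gives $v^{\mathrm T}\mathrm{Cov}(Z_K)v\le\epsilon\,v^{\mathrm T}Fv$, and so $v^{\mathrm T}\mathcal I_Kv\ge(1-\epsilon)v^{\mathrm T}Fv$. Order eigenvalues decreasingly. The Courant–Fischer theorem gives $\lambda_j(\mathcal I_K)\ge(1-\epsilon)\lambda_{j+m}(F)$ for $j\le p-m$. The remaining eigenvalues are at least $\mu/2$. Sum the reciprocals. ∎

### A.10 Proof of Theorem 7

Let $P_i$ be the Gibbs update at vertex $i$ under $\pi_\theta$, and put
$$D_i=\mathbb E_q\,\mathrm{KL}\big(q(\cdot\mid x_{-i})\,\|\,\pi_\theta(\cdot\mid x_{-i})\big).$$

*Entropy lost in a sweep.* Fix a sequence of updated vertices $i_1,\ldots,i_k$. Let $I$ consist of the vertices that appear in it and whose first appearance precedes every appearance of a neighbor. Then $I$ is an independent set.

Updates at nonadjacent vertices commute, so the first update of each $i\in I$ can be moved to the front. Together these updates resample $x_I$ from $\pi_\theta(\cdot\mid x_{I^c})$. Under both $q$ and $\pi_\theta$, the spins in $I$ are independent given $x_{I^c}$. The chain rule, followed by data processing for the remaining updates, gives
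$$\mathrm{KL}(qP_{i_1}\cdots P_{i_k}\|\pi_\theta)\le\mathrm{KL}(q\|\pi_\theta)-\sum_{i\in I}D_i.$$

For a uniformly random sequence of length $k\ge N/2$,
$$\mathbb P(i\in I)\ge\frac1N\sum_{l=0}^{k-1}\Big(1-\frac{d+1}N\Big)^l\ge\frac{1-e^{-k(d+1)/N}}{d+1}\ge\frac1{2(d+1)}.$$
Both choices of weights put mass at least $1/2$ on such $k$. By convexity of KL,
$$\mathrm{CD}(\theta)\ge\frac1{4(d+1)}\sum_iD_i.\tag{9}$$

*Single-site bound.* This step is standard in Ising learning; see Klivans and Meka (2017). Let $v=\theta^*-\theta$ and $L_i^2=\mathbb E_q(v_i+\sum_jv_{ij}x_j)^2$.

All local fields lie in $[-\omega,\omega]$, where $(\log\cosh)''\ge e^{-2\omega}$. Hence $D_i\ge\frac12e^{-2\omega}L_i^2$.

Also $\mathrm{Var}_q(x_j\mid x_{-j})\ge e^{-2\omega}$, which gives $|v_{ij}|\le e^\omega L_i$. The triangle inequality then gives $|v_i|\le(1+de^\omega)L_i$. Thus
$$v_i^2+\sum_jv_{ij}^2\le2(d+1)^2e^{2\omega}L_i^2,\qquad\text{and so}\qquad\sum_iD_i\ge\frac{e^{-4\omega}\|v\|^2}{4(d+1)^2}.$$
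Together with (9) and (1), this proves (4). Apply Theorem 5 with $\sigma^2=4p$ and $b=0$. ∎

### A.11 Proof of Theorem 8

*Drift of the exact diffusion.* First run the diffusion with the unfrozen force $\nabla V_\theta(\xi(t))$, and let $g$ refer to this sampler. It preserves $\pi_\theta\otimes N(0,I_r)$, and $\|\cdot\|_2$ denotes the $L^2$ norm in stationarity. Put
$$v=\theta^*-\theta\neq0,\qquad f=\langle v,S\rangle,\qquad\psi=\sqrt h,\qquad\phi(\xi,\rho)=\langle\nabla\psi(\xi),\rho\rangle.$$
Since $\nabla\psi=\psi\nabla f/2$, we have $\|\phi\|_2\ge\sqrt\lambda\|v\|/2$. The generator $\mathcal A$ satisfies
$$\mathcal A\phi=\frac\psi2\Big\{\rho^{\mathrm T}\nabla^2f\,\rho+\tfrac12\langle\nabla f,\rho\rangle^2-\langle\nabla f,\nabla V_\theta\rangle-\gamma\langle\nabla f,\rho\rangle\Big\}.$$

The factor $\psi^2$ turns expectations under $\pi_\theta$ into expectations under $q$. We have $\mathbb E\|\rho\|^4\le(r+1)^2$ and $\nabla V_\theta=\nabla V_{\theta^*}+\nabla f$. Integration by parts against cutoff functions gives $\mathbb E_q\|\nabla V_{\theta^*}\|^2\le\nu r$. Bounding the four terms in turn,
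$$\|\mathcal A\phi\|_2\le\frac{B\|v\|}2\Big\{(r+1)+\frac{\sqrt3}2BR+(\sqrt{\nu r}+BR)+\gamma\Big\}\le\frac{B\Lambda\|v\|}2.$$

Write $\phi_t=\phi(\xi(t),\rho(t))$. Itô's formula gives $\mathbb E_\theta[\phi_0\phi_t]\ge\|\phi\|_2^2-t\|\phi\|_2\|\mathcal A\phi\|_2$. Also $\psi(\xi(s))-\psi(\xi(0))=\int_0^s\phi_t\,dt$. Pairing this with $\phi_0$ and using Cauchy–Schwarz, for $s\le s_1$ we get
$$\|\psi(\xi(s))-\psi(\xi(0))\|_2\ge s\|\phi\|_2-\frac{s^2}2\|\mathcal A\phi\|_2\ge\frac{s\sqrt\lambda\|v\|}4.$$

Take $j=\lfloor s_1/\delta\rfloor$, so that $1\le j\le K/2$ and $s_1/2\le j\delta\le s_1$. By (6), $H_j\ge\lambda s_1^2\|v\|^2/64$. Theorem 2 now gives (4) with the stated $\mu$.

*Discretization.* Start the exact diffusion from $q\otimes N(0,I_r)$. Its relative entropy from equilibrium never exceeds $\mathrm{KL}(q\|\pi_\theta)\le2BR$. Inequality (5), applied to $\|\rho\|^2/4$, gives $\mathbb E\|\rho(t)\|^2\le8BR+2r$.

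As in Dalalyan (2017), we compare the two path laws on $[0,\tau]$ by Girsanov's theorem. It applies because both drifts are Lipschitz and they differ only in the noisy coordinate. The relative entropy of the exact law from the discretized law is at most
$$\frac1{4\gamma}\int_0^\tau\mathbb E\big\|\nabla V_\theta(\xi(t))-\nabla V_\theta(\xi(\delta\lfloor t/\delta\rfloor))\big\|^2dt\le\frac{\nu^2\delta^2\tau(8BR+2r)}{4\gamma}.$$
Since $\|S\|\le B$, Pinsker's inequality bounds the squared bias of the update by
$$b^2=B^2\nu^2\delta^2\tau(r+4BR)/\gamma.$$
Apply Theorem 5 with $\sigma=2B$. ∎

### A.12 Proof of Corollary 2

Let $q'=qQ_\theta$, $y=\mathrm{KL}(q'\|\pi_{\theta^*})$ and $U=\mathbb E_q\ell-\mathbb E_{q'}\ell$. Since $\ell=\log h+\text{const}$, the proofs of Theorems 1 and 2 give
$$U=\mathrm{CD}(\theta)+y-\varepsilon_*,\qquad U\ge\sum_kw_kH_k-2\varepsilon_*.$$
The Taylor remainder $\ell-\langle v,\nabla_\theta f_\theta\rangle$ takes values in an interval of length $a=\beta\|v\|^2$. Applying Pinsker's inequality twice,
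$$\langle g(\theta),v\rangle\ge U-a\sqrt{y/2}-a\sqrt{\varepsilon_*/2}.$$
The first claim follows from $y-a\sqrt{y/2}\ge-a^2/8$.

If $\varepsilon_*=0$, then $y\le U$. The second claim follows from $U-a\sqrt{U/2}\ge U/2-a^2/4$. ∎

### A.13 Proof of Proposition 1

The first assertion is Theorem 4(a).

For the second, let $x^\circ$ equal $+1$ on one triangle and $-1$ on the other. Then $S(x^\circ)=5$, and every single flip lowers $S$ by at least 2. The probability $\epsilon(\theta)$ that one Gibbs step leaves $x^\circ$ is always less than one, and it is at most $e^{-2\theta}$ for $\theta\ge0$.

While the persistent chain stays at $x^\circ$, the iterates equal
$$\tilde\theta_t=\theta_1+\sum_{s<t}\alpha_s\{S(X_s)-5\}.$$
The series $\sum_s\alpha_s\{S(X_s)-\mathbb E_qS\}$ converges almost surely, so $\tilde\theta_t/t^{1-c}$ has a positive limit.

The chain starts at $x^\circ$ with positive probability. Given this event and the data, it stays there forever with probability $\prod_t\{1-\epsilon(\tilde\theta_t)\}^{K_t}$. This product is almost surely positive, because $\sum_tK_te^{-2\tilde\theta_t}<\infty$. When the chain stays, $\theta_t=\tilde\theta_t\to\infty$. ∎
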